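# Multiplicative Approximation and Learning of XOS Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of predicting a fractionally subadditive (XOS) set function from random examples, within a factor $1+\gamma$, on all but an $\varepsilon$ fraction of the inputs. Under the uniform distribution, the published bound for this task is doubly exponential in $1/\gamma$ and $1/\varepsilon$. We show that the problem is governed by the parameter $K=\log(1/\varepsilon)/\gamma$. The main tool is a switching lemma for approximate evaluation, which needs no bound on the number or the width of the clauses. It implies that every XOS function is approximated by a function of $e^{O(K)}$ variables, and can be learned in time $\tilde O(n)\min\{n,e^K\}^{O(K)}$. Up to the constants in the exponents, the first bound is optimal and the second is optimal among statistical query algorithms. Under an arbitrary unknown product distribution we obtain time $n^{O(K)}$.

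## 1 Introduction

Many prediction tasks concern the value of a set of items. A standard model for such values is the class of XOS functions, the maxima of non-negative linear functions. It contains the normalized monotone submodular functions, and it can also be described through Rademacher complexities [11].

Since values may range over many scales, it is natural to ask for a small *relative* error on most inputs. This is the PMAC model of Balcan and Harvey [3]. Without assumptions on the distribution, the best factor achievable for XOS functions from polynomially many examples is of order $\sqrt n$, up to logarithms [2]. Under the uniform distribution, Feldman and Vondrák [10] showed that any factor $1+\gamma$ is achievable outside a set of measure $\varepsilon$. The cost of their algorithm is doubly exponential in $1/\gamma$ and $1/\varepsilon$. Their theorem on multiplicative approximation by functions of few variables, or *juntas*, covers only monotone submodular functions. This leaves open how many variables an XOS function needs, and what it costs to learn one.

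Our approach uses the freedom to round. An XOS function may have a slowly decaying Fourier spectrum. We show that its logarithm has a randomized rounding whose spectrum decays exponentially. The relevant variables can then be selected by the size of discrete partial derivatives, and a predictor can be found by convex optimization.

We obtain three results: the optimal junta size, a learning algorithm that is quasi-polynomial in $1/\varepsilon$, and a matching lower bound for statistical query algorithms.

Section 2 describes the setting and earlier work, and Section 3 presents the approach. Section 4 contains the structural results and Section 5 the results on learning. Section 6 lists the remaining questions. Proofs are in the appendices.

## 2 Problem Setting and Previous Work

We identify $x\in\{0,1\}^n$, $n\ge2$, with a subset of $[n]$, and write $x+j$ and $x-j$ for adding and removing an element. A function is *XOS* if
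$$f(x)=\max_{c\in\mathcal C}\sum_{j\in x}a_{c,j},\qquad a_{c,j}\ge0,$$
for a finite set $\mathcal C$ of *clauses*. Let $\gamma\in(0,1]$ and $\varepsilon\in(0,1/3]$. A function $h$ is a $(\gamma,\varepsilon)$-*approximation* of $f$ under $\mu$ if
$$\Pr_{X\sim\mu}\big[h(X)\le f(X)\le(1+\gamma)h(X)\big]\ge1-\varepsilon .$$
A PMAC learner receives independent examples $(X,f(X))$ and must output such an $h$ with probability $2/3$. The distribution is uniform unless stated otherwise, and arithmetic operations have unit cost.

A *statistical query* (SQ) learner [15] sees no examples. It submits functions $\phi$ with values in $[-1,1]$ and receives $\mathbb E\phi(X,f(X))$ up to a given tolerance. Throughout,
$$K=\frac{\log(1/\varepsilon)}{\gamma},\qquad r=\min\{n,e^K\}.$$

**Additive error.** For XOS functions with range $[0,1]$ and $\ell_2$ error $\alpha$, the optimal degree is $\Theta(1/\alpha)$ and the optimal junta size is $2^{\Theta(1/\alpha)}$ [10, 11]. Learning takes time $n\,2^{O(1/\alpha^2)}$ and requires $2^{\Omega(1/\alpha)}$ examples [11]. Related $\ell_1$ bounds are in [8]. Deducing a PMAC guarantee from an $\ell_2$ guarantee requires $\alpha\lesssim\gamma\sqrt\varepsilon$. A black-box use of these results therefore costs at least $2^{\Omega(1/(\gamma\sqrt\varepsilon))}$.

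**Multiplicative error.** Coverage functions are PMAC learnable in fully polynomial time [7]. For submodular functions, [10] gives time $\tilde O(n^2)2^{\tilde O(1/(\gamma\varepsilon)^2)}$. For XOS functions it gives the doubly exponential bound mentioned above (Corollary 6.14 of the arXiv version).

**Related techniques.** Our switching lemma follows the counting proofs of Håstad's lemma [13, 20]. An exact version for pseudo-Boolean DNFs of bounded width is in [19]. Weighted witnesses for maxima of non-negative linear functions also occur in work on selector processes [18].

The passage from restrictions to Fourier tails goes back to [16], and the reduction of product distributions to fair bits to [4]. We use hypercontractivity as in Friedgut's theorem [12] and its real-valued form [10]. Our lower bound turns approximate bounded independence into exact independence, an idea found in [1, 5]. SQ lower bounds for monotone formulas appear in [9].

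## 3 Approximation Beyond Additive Error

### 3.1 Levels and Rounding

Set $\beta=\gamma/8$ and $b=1/(1-\beta)$, so that $b^4\le1+\gamma$. The *level* of $x$ is
$$\lambda(x)=\lfloor\log_bf(x)\rfloor\in\mathbb Z\cup\{-\infty\}.$$
We use the conventions $-\infty+s=-\infty$ and $b^{-\infty}=0$.

We work with vectors indexed by levels. Their Euclidean norm is $|\cdot|$, and $\|P\|^2=\mathbb E|P(X)|^2$ for vector-valued functions. A *rounding* of $f$ is a map $g$ such that $g(x)$ is a probability vector supported on $\{\lambda(x),\lambda(x)+1\}$.

Let $W(x)=\{\lambda(x)-1,\dots,\lambda(x)+2\}$, and let $C(x)$ be the set of probability vectors supported on $W(x)$. We consider the convex functional
$$\mathcal E(P)=\mathbb E\,\operatorname{dist}\big(P(X),C(X)\big)^2 .$$
Given $P$, let $h_P(x)=b^{\,i-2}$, where $i$ is the least level with $P_i(x)>1/8$. If there is no such level, let $h_P(x)=0$.

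Suppose that $\operatorname{dist}(P(x),C(x))<1/8$. Then some coordinate in $W(x)$ exceeds $1/8$, and no coordinate outside $W(x)$ does. Hence $h_P(x)\le f(x)\le b^4h_P(x)$. By Markov's inequality,
$$h_P\ \text{ is a }\ \big(\gamma,\,64\,\mathcal E(P)\big)\text{-approximation of } f. \tag{1}$$
It therefore suffices to find a simple $P$ for which $\mathcal E(P)$ is small.

### 3.2 Main Results

1. Every XOS function has a $(\gamma,\varepsilon)$-approximation depending on $(1/\varepsilon)^{O(1/\gamma)}$ variables. Some require $(1/\varepsilon)^{\Omega(1/\gamma)}$ variables (Theorem 3).

2. XOS functions are PMAC learnable in time $\tilde O(n)\,r^{O(K)}$, which is at most
$$\tilde O(n)\,\exp\!\big(O(\log^2(1/\varepsilon)/\gamma^2)\big).$$
The algorithm can be run with statistical queries. Under any unknown product distribution, time $n^{O(K)}$ suffices (Theorem 4).

3. For $n\ge K^7$, every SQ learner needs $r^{\Omega(K)}$ queries or tolerance $r^{-\Omega(K)}$ (Theorem 5).

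Both lower bounds hold whenever $\gamma$ and $\varepsilon$ are below absolute constants.

## 4 Structural Analysis

### 4.1 A Switching Lemma for Approximate Evaluation

Our first result says that a random restriction makes an XOS function easy to evaluate approximately.

**Theorem 1.** *Let $f$ be XOS and fix $U\subseteq[n]$. Let $R\subseteq U$ contain each element independently, with probability at most $\beta/50$. For each $R$ there is a decision tree on the variables in $R$ whose output $V$ satisfies*
$$f(x)\le V(x)\le b\,f(x)\qquad\text{whenever } U\setminus R\subseteq x\subseteq U,$$
*and these trees satisfy $\Pr_R[\mathrm{depth}\ge t]\le2\cdot4^{-t}$ for every $t>0$.*

The tree sorts the variables of the best clause by weight. It makes queries only when an initial segment contains unusually many free variables. A clause of large width may therefore cause no queries at all.

**Remark 1.** A monotone DNF of width $k$ is encoded by an XOS function that equals $1$ on satisfying inputs and is at most $1-1/k$ elsewhere. Taking $\beta=1/(8k)$ recovers the monotone case of Håstad's lemma, up to constants.

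### 4.2 Roundings of Low Degree

For a product distribution with marginals $\mu_j$, let $\chi_j(x)=(x_j-\mu_j)/\sqrt{\mu_j(1-\mu_j)}$, omitting constant coordinates. The products $\chi_S$ form an orthonormal basis. We write $g^{\le d}$ and $g^{>d}$ for the parts of $g$ with $|S|\le d$ and $|S|>d$.

**Theorem 2.** *For every XOS function and every product distribution there is a rounding $g$ such that*
$$\|g^{>d}\|\le3\exp(-\beta d/3200)\qquad\text{for all } d\ge1 .$$

The trees of Theorem 1 may disagree at a given point, so they are not restrictions of a single function. We define $g$ by averaging their outputs, and bound its tail by duality.

**Remark 2.** The rounding is essential. The tail of a bounded XOS function itself can be of order $1/d$ [11].

### 4.3 Selection of Variables

We return to the uniform distribution and fix
$$\eta=\frac{\varepsilon}{320},\qquad d=\Big\lceil\frac{3200}{\beta}\log\frac{18}{\eta}\Big\rceil,\qquad \delta=\Big(\frac{\beta\eta^2}{72\cdot3^d}\Big)^2 .$$
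Thus $d=O(K)$, $1/\delta=e^{O(K)}$ and $\|g^{>d}\|\le\eta/6$.

The rounding $g$ cannot be read from the labels. We measure the relevance of a variable through a second, explicit rounding. Let $\xi$ be uniform in $[0,1)$, and put
$$L(x)=\lfloor\log_bf(x)+\xi\rfloor,\qquad I_j=\Pr_{X,\xi}\big[L(X+j)\ne L(X-j)\big].$$
Let $E_J$ denote averaging over the variables outside $J$.

**Proposition 1.** *We have $\sum_jI_j\le2/\beta$. If $J$ contains every $j$ with $I_j>\delta$, then $\mathcal E(E_Jg)\le2\eta$.*

The proof pairs the two roundings. One has summable derivatives and the other has a small tail, and neither needs both properties.

**Theorem 3.** *Every XOS function has a $(\gamma,\varepsilon)$-approximation depending on $e^{O(K)}$ variables. There are absolute constants $\gamma_0,\varepsilon_0>0$ such that, for all $\gamma\le\gamma_0$ and $\varepsilon\le\varepsilon_0$, some XOS function requires $e^{\Omega(K)}$ variables.*

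The upper bound follows from Proposition 1 and (1), since at most $2/(\beta\delta)$ variables have $I_j>\delta$. The lower bound is proved in Appendix C.

## 5 Complexity of Learning

### 5.1 The Algorithm

The algorithm uses a threshold $\theta=e^{-O(K)}$, specified in Appendix B.

> **Algorithm 1**
>
> 1. Estimate each $\Pr[L(X)=i]$ within $\theta/2$. Let $H$ contain the levels with estimate at least $3\theta/2$. Let $H^+=\{i+s: i\in H,\ s\in\{-2,\dots,2\}\}$.
> 2. For $i\in H$ and $j\in[n]$, estimate
> $$I_{ij}=2\,\mathbb E\big[(2X_j-1)\mathbf 1\{L(X)\ge i\}\big]$$
> within $\delta\theta/8$. Let $J$ contain each $j$ for which some estimate is at least $\delta\theta/4$.
> 3. Minimize $\mathcal E(P)$ within $\eta$ over polynomials of degree at most $d$ in the variables $J$, with values in $\mathbb R^{H^+}$ and $\|P\|\le1$.
> 4. Return $h_P$.

**Theorem 4.**

*(a) Algorithm 1 PMAC learns XOS functions under the uniform distribution, from $r^{O(K)}\log n$ examples and in time $\tilde O(n)r^{O(K)}$. If the nonzero values lie in a known range $[2^{-B},2^B]$, it can instead use $n\,r^{O(K)}+O(B/\gamma)$ statistical queries of tolerance $r^{-O(K)}$.*

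*(b) Under any unknown product distribution, XOS functions are PMAC learnable in time $n^{O(K)}$.*

### 5.2 A Matching Lower Bound

**Theorem 5.** *There are absolute constants $c,\gamma_0,\varepsilon_0>0$ with the following property. Let $\gamma\le\gamma_0$, $\varepsilon\le\varepsilon_0$ and $n\ge K^7$. Consider a randomized algorithm making at most $r^{cK}$ statistical queries of tolerance at least $r^{-cK}$. For some XOS function and some valid oracle, it fails to output a $(\gamma,\varepsilon)$-approximation with probability greater than $1/2$.*

The queries may depend on the exact label in any way. We start from a maximum of random clauses on $w=\Theta(K)$ groups of variables. A tiny perturbation makes the label independent of any $\Omega(w)$ groups, given the number of ones in each group. We then permute every group at random.

## 6 Discussion

We determined the junta size and the SQ complexity of multiplicative approximation for XOS functions under the uniform distribution, up to constants in the exponents. For small fixed $\gamma$, the first is polynomial in $1/\varepsilon$ and the second is $(1/\varepsilon)^{\Theta(\log(1/\varepsilon))}$. Some questions remain.

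- Theorem 5 concerns statistical queries. We do not know whether $(1/\varepsilon)^{\mathrm{poly}(1/\gamma)}\log n$ examples suffice when time is unrestricted.
- The lower bound does not cover value queries, which may allow polynomial time.
- Theorem 2 relies on independent coordinates. It would be useful to know which dependent distributions admit roundings of low degree.

## A Proofs of Section 4

**Proof of Theorem 1.** The tree maintains sets $R'\subseteq U'$, initially $R$ and $U$. At each stage it takes the first clause $c$ attaining $f(U')$. It lists $U'$ by non-increasing weight $a_{c,j}$, breaking ties by index. This list depends only on $U'$.

- If, for every $k$, the first $k$ entries contain at most $\beta k$ elements of $R'$, the tree stops and outputs $V=f(U')$.
- Otherwise it takes the least $k$ violating this condition and queries the elements of $R'$ among the first $k$ entries. It removes all of them from $R'$, and removes from $U'$ those with answer zero.

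Suppose the tree stops. Let $a_{(1)}\ge a_{(2)}\ge\cdots$ be the listed weights, followed by a zero. Summation by parts gives
$$\sum_{j\in R'}a_{c,j}\le\sum_k\big(a_{(k)}-a_{(k+1)}\big)\beta k=\beta f(U').$$
Every $x$ reaching this leaf satisfies $U'\setminus R'\subseteq x\subseteq U'$. Hence $(1-\beta)V\le f(x)\le V$.

Now consider a path with $s$ queries, in batches of sizes $s_1,s_2,\dots$. Batch $i$ lies among the first $\lfloor s_i/\beta\rfloor$ entries of its list. Record the batch sizes, the positions queried and the answers. The number of possible records is at most
$$2^s\cdot(e/\beta)^s\cdot2^s .$$

A record determines the queried variables without reference to $R$. Indeed, $U$ determines the first list, the positions identify the first batch, the answers determine the next $U'$, and so on. Discard the records that do not produce $s$ distinct variables. For any other record, all its variables lie in $R$ with probability at most $(\beta/50)^s$. Therefore
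$$\Pr[\mathrm{depth}\ge t]\le\sum_{s\ge t}(4e/50)^s\le2\cdot4^{-t}.\qquad\square$$

**Proof of Theorem 2.** Let $p=\beta/200$. Draw a restriction $\rho$ with independent coordinates. Coordinate $j$ is free with probability $p_j=4p\mu_j(1-\mu_j)$, is fixed to one with probability $\mu_j-p_j/2$, and is fixed to zero otherwise. Fill the free coordinates with $(1+\sigma_j)/2$, where the $\sigma_j$ are independent uniform signs. The resulting point $X$ has law $\mu$.

Let $U$ be the set of coordinates not fixed to zero. Given $U$, its elements are free independently, with probabilities at most $p_j/\mu_j\le\beta/50$. Theorem 1 thus provides a tree with output $V$. Let $G$ be the unit vector at level $\lfloor\log_bV(X)\rfloor$, and set
$$g(x)=\mathbb E[G\mid X=x].$$
Since $f\le V\le bf$, this is a rounding.

Write $\chi_j(X)=A_j+B_j\sigma_j$, where $A_j$ and $B_j$ depend only on $\rho_j$. Then
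$$\mathbb EA_j=0,\qquad \mathbb EB_j^2=\frac{p_j}{4\mu_j(1-\mu_j)}=p,\qquad \mathbb EA_j^2=1-p .$$
The variables $1$, $A_j$ and $B_j\sigma_j$ are orthogonal. Consequently the products
$$\prod_{j\in T}B_j\sigma_j\prod_{j\in S\setminus T}A_j,\qquad T\subseteq S,$$
are orthogonal over distinct pairs $(S,T)$, with squared norms $p^{|T|}(1-p)^{|S\setminus T|}$.

Let $\varphi=g^{>d}$ and $t=pd/2$. By the Chernoff bound, the part of $\varphi(X)$ of degree less than $t$ in $\sigma$ has squared norm
$$\sum_{|S|>d}|\hat\varphi(S)|^2\Pr\big[\mathrm{Bin}(|S|,p)<t\big]\le e^{-pd/8}\|\varphi\|^2 .$$
The event that the tree has depth less than $t$ depends only on $\rho$. On this event $G$ has degree less than $t$ in $\sigma$. Splitting according to this event and using $|G|=1$, we obtain
$$\|\varphi\|^2=\mathbb E\langle\varphi(X),G\rangle\le\|\varphi\|\big(e^{-pd/16}+\sqrt2\,2^{-t}\big)\le3e^{-pd/16}\|\varphi\|.\qquad\square$$

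**Proof of Proposition 1.** Fix $x$ with $f(x)>0$, and let $s_j=1-f(x-j)/f(x)$ for $j\in x$. A clause attaining $f(x)$ shows that $\sum_{j\in x}s_j\le1$. Moreover,
$$\Pr_\xi[L(x)\ne L(x-j)]=\min\Big\{1,\log_b\frac1{1-s_j}\Big\}\le\frac{s_j}\beta .$$
The inequality is trivial for $s_j\ge\beta$, and follows from convexity for $s_j\le\beta$. When $f(x)=0$ the probability is zero. Summing over $j\in x$ and averaging over $x$ gives $\frac12\sum_jI_j\le1/\beta$.

Let $u(x)$ be the law of $L(x)$, which is a rounding. Its derivative $D_ju(x)=(u(x+j)-u(x-j))/2$ satisfies $|D_ju|\le1$ and $\mathbb E|D_ju|\le I_j$.

Hypercontractivity [17, Chapter 9] states that
$$\|\varphi^{\le d}\|^2\le3^d\big(\mathbb E|\varphi|^{4/3}\big)^{3/2}$$
for scalar $\varphi$. Summing over coordinates and applying Minkowski's inequality in $\ell_{3/2}$ extends it to vectors. Hence
$$\|(u-E_Ju)^{\le d}\|^2\le\sum_{j\notin J}\|(D_ju)^{\le d}\|^2\le3^d\sum_{j\notin J}I_j^{3/2}\le\frac{2\cdot3^d\sqrt\delta}{\beta}=\Big(\frac\eta6\Big)^2. \tag{2}$$

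Call two levels *adjacent* if they are equal or differ by one. Let $(\Gamma v)_i$ be the sum of $v$ over the levels adjacent to $i$. This operator has norm at most $3$. Since $u$ and $g$ are both roundings, $\langle u(x),\Gamma g(x)\rangle=1$ for every $x$.

Let $s(x)$ be the mass of the probability vector $E_Jg(x)$ outside $W(x)$. No level outside $W(x)$ is adjacent to the support of $u(x)$. Therefore $s(x)\le1-\langle u(x),\Gamma E_Jg(x)\rangle$. As $E_J$ is an orthogonal projection commuting with $\Gamma$, (2) gives
$$\mathbb Es\le\mathbb E\langle u-E_Ju,\Gamma g\rangle\le3\|(u-E_Ju)^{\le d}\|+3\|g^{>d}\|\le\eta .$$
Moving the outside mass to one level of $W(x)$ shows that $\operatorname{dist}(E_Jg(x),C(x))^2\le2s(x)$. $\square$

## B Proofs of Section 5.1

We first show that few levels carry almost all the probability.

**Lemma 1.** *For each integer $\ell\ge2$ there is a set of $O(\ell\log\ell/\beta)$ levels that contains $L(X)$ with probability at least $1-2^{1-\ell}$.*

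**Proof.** Adding unused variables if necessary, assume $n>\ell$. Order the variables so that $v_j=f(\{j\})$ is non-increasing, and let $F=f(\{\ell+1,\dots,n\})$. With probability $1-2^{-\ell}$, the set $X$ has a least element $j\le\ell$. In that case
$$v_j\le f(X)\le\ell v_j+F .$$

If $F\le8\ell v_\ell$, then $f(X)\in[v_j,9\ell v_j]$. Otherwise take a clause attaining $F$. Its weights on $\{\ell+1,\dots,n\}$ are at most $v_\ell$ and sum to $F$. Hoeffding's inequality gives
$$\Pr[f(X)<F/4]\le e^{-F/(8v_\ell)}\le e^{-\ell}.$$
Outside this event, $f(X)\in[v,(\ell+4)v]$ with $v=\max\{v_j,F/4\}$.

In both cases there are $\ell$ intervals, and each accounts for $O(\log\ell/\beta)$ values of $L$. $\square$

**Proof of Theorem 4(a).** Apply Lemma 1 with $\ell=\lceil\log_2(16/\delta)\rceil$. Let $N_0$ be its bound on the number of levels, and set $\theta=\delta/(16N_0)$. Assume for now that all estimates have the stated accuracy.

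*Step 1.* Levels in $H$ have probability at least $\theta$, and the others have probability at most $2\theta$. Thus $|H|\le1/\theta$ and
$$\Pr[L(X)\notin H]\le\delta/8+2\theta N_0=\delta/4. \tag{3}$$

*Step 2.* Since $f$ is monotone, $I_{ij}=\Pr[L(X-j)<i\le L(X+j)]$. Hence $I_{ij}\le I_j$, and by (3),
$$I_j\le\sum_{i\in H}I_{ij}+\Pr[L(X+j)\notin H]\le\sum_{i\in H}I_{ij}+\delta/2 .$$
If $I_j>\delta$, some $I_{ij}$ exceeds $\delta\theta/2$, so $j\in J$. Conversely, every $j\in J$ has $I_j\ge\delta\theta/8$. Proposition 1 therefore applies, and $|J|\le16/(\beta\delta\theta)=e^{O(K)}$.

*Step 3.* Obtain $\tilde g$ from $E_Jg$ by setting the coordinates outside $H^+$ to zero. If $W(x)\subseteq H^+$, this does not increase the distance to $C(x)$. By (3) the other points have probability at most $\delta/4$, and there the squared distance is at most $2$. Thus $\mathcal E(\tilde g)\le3\eta$. The polynomial $P^*=\tilde g^{\le d}$ is feasible, and
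$$\mathcal E(P^*)\le\big(\sqrt{3\eta}+\eta/6\big)^2\le4\eta .$$
The output has $\mathcal E(P)\le5\eta$, so (1) proves correctness.

*Cost.* The feasible set is a Euclidean unit ball of dimension $D_0\le|H^+|(|J|+1)^d=r^{O(K)}$. The gradient of $\mathcal E$ has norm at most $4$ and coordinates
$$2\,\mathbb E\big[(P(X)-\operatorname{proj}_{C(X)}P(X))_i\,\chi_S(X)\big].$$
The expression inside the expectation is computable from an example and bounded by $\sqrt{D_0}+1$. So $D_0$ queries of tolerance $r^{-O(K)}$ give the gradient within $\eta/4$ in norm.

Run $T=\lceil100/\eta^2\rceil$ steps of projected gradient descent from zero, with step size $1/(5\sqrt T)$. The estimated gradients $\hat\nabla_s$ have norm at most $5$, and the standard regret bound [21] gives
$$\frac1T\sum_s\langle\hat\nabla_s,P_s-P^*\rangle\le\frac5{\sqrt T}.$$
By convexity, the average iterate has excess loss at most $5/\sqrt T+\eta/2\le\eta$.

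With examples, we use a fresh sample for each iteration. Step 1 needs $O(\theta^{-2})$ examples, because the empirical frequency vector of $N$ examples has expected squared error at most $1/N$. Step 2 needs $e^{O(K)}\log n$ examples, by Hoeffding's inequality. With statistical queries, Step 1 uses one query for each of the $O(B/\gamma)$ possible levels. $\square$

**Proof of Theorem 4(b).** Keep the values of $\eta$ and $d$, and let $g$ be given by Theorem 2. Since $g(x)\in C(x)$, we have $\mathcal E(g^{\le d})\le\eta^2$.

Draw a sample. Minimize the empirical version of $\mathcal E$ within $\eta$, over polynomials of degree at most $d$ that vanish at all levels outside the observed sets $W(x)$. This is a convex quadratic program, and it does not require knowledge of $\mu$.

With probability $1-\eta$, the empirical loss of $g^{\le d}$ is at most $\eta$. Setting its unobserved coordinates to zero does not increase that loss. By the argument for (1), the output errs on at most a fraction $128\eta<\varepsilon/2$ of the sample.

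Every nonzero value of $f$ lies in $[f(\{j\}),nf(\{j\})]$ for some $j$. So all the sets $W(x)$ lie in a fixed set of $O(n\log n/\beta)$ levels. The hypothesis is determined by one polynomial threshold function per level, and there are $2^{n^{O(d)}}$ such functions on the cube. Hoeffding's inequality and a union bound show that $n^{O(K)}$ examples make all empirical errors accurate within $\varepsilon/2$. This is the usual analysis of polynomial regression [14]. $\square$

## C Proofs of the Lower Bounds

Both constructions use the parameters
$$\Delta=\Big\lfloor\tfrac12\log\tfrac1\varepsilon\Big\rfloor,\qquad w=8\Big\lfloor\frac{\Delta}{8\gamma}\Big\rfloor,\qquad k=\frac{5w}8,$$
$$q=\Pr[\mathrm{Bin}(w,\tfrac12)\ge k],\qquad N=\Big\lceil\frac1{8q}\Big\rceil,\qquad \vartheta=\frac{3^{-\Delta}}{80}.$$
We take $\gamma_0\le1/16$, and $\varepsilon_0$ small enough that $\Delta$ and $w$ exceed any required absolute constant. Then
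$$\frac K5\le w\le \frac K2,\quad \gamma w\le\Delta\le2\gamma w\le \frac w8,\quad q\le e^{-w/32},\quad \frac18\le Nq\le\frac14,\quad \vartheta\ge8\varepsilon .$$

The ratio of consecutive binomial probabilities is $(w-s)/(s+1)$. It is at most $3/5$ for $s\ge k$, and at least $1/3$ for $s<3w/4$. Hence
$$\Pr[\mathrm{Bin}(w,\tfrac12)=s]\ge\tfrac25\,3^{-\Delta}q\qquad(k\le s\le k+\Delta). \tag{4}$$

**Proof of the lower bound in Theorem 3.** Take $N$ disjoint blocks of size $w$, and let $f(x)$ be the largest number of ones in a block. Suppose $h$ depends on at most $N/2$ variables. Condition on the blocks containing these variables, which fixes $h$. With probability at least $3/4$, all these blocks have fewer than $k$ ones.

In that case, the remaining blocks give $f<k$ with probability at least $3/4$. By (4), they give $f=k+\Delta$ with probability at least
$$\frac N2\cdot\frac25\,3^{-\Delta}q\cdot\frac34\ge\vartheta .$$
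Since $k+\Delta>(1+\gamma)k$, the value of $h$ is wrong throughout one of these two events. The error is at least $3\vartheta/4>\varepsilon$. So more than $N/2=e^{\Omega(K)}$ variables are needed. $\square$

**Construction for Theorem 5.** Fix a small absolute constant $c_0$, and require $\gamma_0\le c_0$. Put
$$t=\lfloor c_0w\rfloor,\qquad m=\min\{\lfloor n/w\rfloor,\lfloor e^{c_0w}\rfloor\},\qquad \nu=wm,\qquad M=\nu\Delta .$$
Then $m\ge w^6$ and $m^t=r^{\Omega(K)}$. We use $\nu$ variables, in $w$ groups of size $m$. Any other variables can be averaged out of each query.

Call $x$ *balanced* if every group has density within $w^{-2}$ of $1/2$. The other points have probability at most $2we^{-2w^2}$. A *cell* is the set of balanced points with prescribed group sums. Under the uniform measure on a cell, the groups are independent. If one bit is read from each group, every outcome has probability within a factor $2$ of $2^{-w}$.

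Draw $N$ independent clauses. Each chooses a uniform variable from every group and a uniform offset in $\{0,1/\nu,\dots,1-1/\nu\}$. Its *score* is the offset plus the sum of the chosen bits. Let $f_0(x)$ be the largest score, clipped to $[k,k+\Delta]$, and let
$$\Lambda(x)=\nu\,(f_0(x)-k)\in\{0,\dots,M\}.$$

For balanced $x$, the probability $\alpha_i=\Pr[\Lambda(x)=i]$ over the clauses depends only on the cell. All scores are below $k$ with probability at least $1-2Nq\ge1/2$. Considering also the events in which exactly one score is at least $k$, and using (4), we obtain
$$\alpha_0\ge1/2,\qquad \alpha_M\ge\vartheta,\qquad \alpha_i\ge\vartheta/\nu\quad\text{for all }i. \tag{5}$$

For $S\subseteq[w]$, write $x_S$ for the contents of the groups in $S$.

**Lemma 2.** *Let $\zeta=4^{t+1}\sqrt{2\nu q}$. The clauses can be fixed so that, in every cell,*
$$\big|\Pr[\Lambda=i\mid x_S]-\alpha_i\big|\le\zeta\qquad\text{for all } i,\ \text{all } |S|\le2t \text{ and all } x_S .$$

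**Proof.** Fix the cell, $i$, $S$ and $x_S$. The conditional probability is a function of the $N$ clauses, with mean $\alpha_i$.

Given $x_S$, a fixed clause has score at least $k$ with probability at most $4^{t+1}q$. Indeed, the worst case is that its bits in $S$ are all one. That event has probability at least $4^{-t}/2$, while a score of at least $k$ has probability at most $2q$.

Replacing one clause therefore changes the function by at most $8\cdot4^tq$. By McDiarmid's inequality and $Nq\le1/4$, a deviation larger than $\zeta$ has probability at most $2e^{-4\nu}$. There are at most $2^\nu2^w(M+1)\le e^{2\nu}$ conditions, so a union bound applies. $\square$

Fix such clauses, and let $D=\sum_{s\le t}\binom ws2^s\le(2e/c_0)^{c_0w}$. For small $c_0$ and large $w$,
$$D(M+1)\zeta\le\frac{\vartheta}{4\nu}. \tag{6}$$
To see this, note that $\sqrt q\le e^{-w/64}$, while all other factors in the ratio of the two sides are at most $\exp(O(c_0\log(1/c_0)w))$.

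On a cell, let $\mathcal V$ be the span of the functions depending on at most $t$ groups. Let $\Pi$ be the orthogonal projection onto $\mathcal V$.

**Lemma 3.** *On every cell there are functions $Q_0,\dots,Q_M$, bounded in absolute value by $1/2$, with the following property. If $\omega(x)$ is Bernoulli with mean $\frac12+Q_{\Lambda(x)}(x)$, and*
$$p_i(x)=\Pr[\Lambda(x)+\omega(x)=i],$$
*then $\Pi p_i$ is constant for every $i$.*

**Proof.** The Efron–Stein decomposition [17, Chapter 8] gives
$$\Pi\varphi=\sum_{|S|\le t}\sum_{T\subseteq S}(-1)^{|S\setminus T|}\,\mathbb E[\varphi\mid x_T].$$
Also $\mathbb E[\Pi\varphi\mid x_S]=\mathbb E[\varphi\mid x_S]$ for $|S|\le t$. Equip $\mathcal V$ with the norm
$$\|Q\|_*=\max_{|S|\le t}\big\|\mathbb E[Q\mid x_S]\big\|_\infty .$$
Every $Q\in\mathcal V$ is then a sum of $D$ functions, each depending on at most $t$ groups and bounded by $\|Q\|_*$.

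Define $\mathcal A_iQ=\Pi(\mathbf 1\{\Lambda=i\}Q)$. Apply Lemma 2 to each of the $D$ summands, conditioning on its groups together with those in $S$. With (5) and (6), this yields
$$\|\mathcal A_iQ-\alpha_iQ\|_*\le D\zeta\|Q\|_*\le\tfrac12\alpha_i\|Q\|_* .$$
So $\mathcal A_i$ is invertible on $\mathcal V$, and its inverse has norm at most $2/\alpha_i$.

Let $F_i=\mathbf 1\{\Lambda<i\}+\frac12\mathbf 1\{\Lambda=i\}$ and $\bar\alpha_i=\sum_{i'<i}\alpha_{i'}+\frac12\alpha_i$. Lemma 2 gives $\|\Pi F_i-\bar\alpha_i\|_*\le(M+1)\zeta$. Set $Q_i=\mathcal A_i^{-1}(\Pi F_i-\bar\alpha_i)$. Then
$$\|Q_i\|_\infty\le\frac{2D(M+1)\zeta}{\alpha_i}\le\frac12 .$$
Finally,
$$\Pr[\Lambda(x)+\omega(x)\le i]=F_i(x)-\mathbf 1\{\Lambda(x)=i\}Q_i(x),$$
and the projection of this function is the constant $\bar\alpha_i$. Taking differences proves the lemma. $\square$

**The random target.** Draw the coins $\omega(x)$ independently, with $\omega(x)=0$ at unbalanced points. Let $\p i$ permute each group uniformly and independently. Write $\#x$ for the number of ones in $x$. Set $f(\emptyset)=0$ and, for $x\ne\emptyset$,
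$$f(x)=f_0(\pi x)+1+\frac{\#x+\omega(\pi x)}{\nu}=k+1+\frac{\#x+(\Lambda+\omega)(\pi x)}{\nu}. \tag{7}$$

**Lemma 4.** *Every outcome of (7) is XOS.*

**Proof.** First allow clauses to have a non-negative constant term. This enlarged class is closed under sums and maxima.

It is also closed under truncation at any $\tau>0$. Given $x$, take a clause attaining the maximum at $x$, delete its weights outside $x$, and rescale it if its value exceeds $\tau$. The result is a minorant of the truncated function and is tight at $x$. Hence $f_0$ belongs to the enlarged class.

Let $z(x)=1+(\#x+\omega(\pi x))/\nu$. For every $x$, the function
$$y\mapsto z(x)-\frac{2\,\#(x\setminus y)}{\nu}$$
has non-negative coefficients and a non-negative constant term. It equals $z$ at $x$, and it is at most $z$ everywhere because $\omega\in\{0,1\}$. Thus $z$ belongs to the enlarged class too.

To remove a constant term $a_0$, replace it by $\max_ja_0x_j$. This changes the value only at $\emptyset$. $\square$

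**Proof of Theorem 5.** Define a *reference law* for $(X,Y)$ as follows. Draw $X$ uniformly. If $X$ is balanced, draw $i$ with the constant probabilities $\Pi p_i$ of its cell. Otherwise set $i=0$. Put $Y=k+1+(\#X+i)/\nu$.

We use a classical fact about symmetric groups [6]. The functions on a slice of $\{0,1\}^m$ decompose into pairwise inequivalent, absolutely irreducible representations, of dimensions $\binom ms-\binom m{s-1}$ with $s\le m/2$. For $m\ge5$, every constituent other than the constants has dimension at least $m-1$.

The functions on a cell therefore decompose into inequivalent tensor products $\mathcal H_a$. The space $\mathcal V$ is the sum of those with at most $t$ nonconstant factors. For $\psi\perp\mathcal V$, Schur orthogonality gives
$$\mathbb E_\pi\langle\varphi,\psi\circ\pi\rangle^2=\sum_a\frac{\|\varphi_a\|^2\|\psi_a\|^2}{\dim\mathcal H_a}\le\frac{\|\varphi\|^2\|\psi\|^2}{(m-1)^t}. \tag{8}$$

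Fix a query $\phi$. On each cell, and for each $i\in\{0,\dots,M+1\}$, apply (8) to
$$\varphi(x)=\phi\big(x,\,k+1+(\#x+i)/\nu\big),\qquad \psi=p_i-\Pi p_i .$$
Both functions have norm at most one. Given $\pi$, the true answer is an average of $2^\nu$ independent bounded terms, so its standard deviation over the coins is at most $2^{-\nu/2}$. Including the unbalanced points, we obtain
$$\mathbb E_f\big|\mathbb E_X\phi(X,f(X))-\mathbb E\phi(X,Y)\big|\le\frac{M+2}{(m-1)^{t/2}}+2^{-\nu/2}+4we^{-2w^2}\le m^{-t/3}. \tag{9}$$

Next, every hypothesis has error at least $2\varepsilon$ under the reference law. Indices $i\le1$ give $Y\le k+3$, while indices $i\ge M$ give
$$Y\ge k+1+\Delta>(1+\gamma)(k+3).$$
At each balanced point, a prediction is wrong throughout one of these two events. By (5), (6) and Lemma 2, each event has probability at least $\vartheta/2$. The error is thus at least $\vartheta/4\ge2\varepsilon$.

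Let $\tau=m^{-t/9}$, which is less than $\varepsilon$ for large $w$. Consider an algorithm making at most $1/\tau$ queries of tolerance at least $\tau$. Fix its random bits and run it with the reference expectations as answers. Its queries and its hypothesis then do not depend on $f$. Treat the error indicator of the hypothesis as one more query.

By (9) and Markov's inequality, the true and reference expectations of all these queries are within $\tau$, except with probability
$$(1/\tau+1)\,\tau^2<1/2 .$$
When they are, all the answers are valid and the true error exceeds $\varepsilon$. Averaging over the random bits gives a fixed target on which the algorithm fails with probability greater than $1/2$, against an oracle that returns the reference value whenever it is valid. Since $1/\tau=r^{\Omega(K)}$, the theorem follows. $\square$
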